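# Optimal Lipschitz Stability for Weighted Frames of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a predictor and a finite group $G$ of orthogonal symmetries of $\mathbb R^d$, a weighted frame makes the predictor exactly invariant by averaging it over a few transformed copies of each input. Averaging over the whole group preserves Lipschitz constants but takes $|G|$ evaluations, while using one copy often destroys continuity. We show that every finite group has a deterministic weighted frame that uses $\mathrm{poly}(d,\log|G|)$ copies and increases Lipschitz constants by a factor $O(\sqrt{\log|G|})$, for all predictors and all inputs. This dimension-free factor is optimal: for sign symmetries, it cannot be improved even with $\sqrt{|G|}$ copies. For clouds of $n$ points and weighted graphs on $n$ vertices the factor is $O(\sqrt{n\log n})$, and we prove a lower bound of $\Omega(\sqrt n)$ for frames of size up to $2^{n/4}$.

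*Keywords:* frame averaging, canonicalization, invariant learning, Lipschitz stability

## 1 Introduction

Many kinds of data have several equivalent descriptions. The vertices of a graph can be relabeled, the points of a cloud can be reordered, and the eigenvectors in a positional encoding can change sign. One way to make an arbitrary network respect such symmetries is to evaluate it on selected descriptions of the input and average the results. This covers canonicalization (Kaba et al., 2023), frame averaging (Puny et al., 2022), and their weighted and probabilistic variants (Kim et al., 2023; Pozdnyakov and Ceriotti, 2023). Since the selection depends on the input, it can make a stable network unstable. We study how much stability must be lost when only a few evaluations are allowed.

### 1.1 The frame averaging problem

Let $G\le O(d)$ be a finite group with $|G|\ge2$, and let $|\cdot|$ be the Euclidean norm. A *weighted frame* assigns to each $x\in\mathbb R^d$ a probability measure $\nu_x$ on the orbit $Gx$, such that $\nu_{gx}=\nu_x$ for all $g\in G$. It turns any function $f$ into the invariant function
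$$\mathcal I_\nu f(x)=\int f\,d\nu_x,$$
and it leaves invariant functions unchanged. Its *size* is $\max_x|\operatorname{supp}\nu_x|$, the number of evaluations of $f$. Its *Lipschitz loss* $\Lambda(\nu)$ is the smallest $\Lambda$ with $\operatorname{Lip}(\mathcal I_\nu f)\le\Lambda\operatorname{Lip}(f)$ for every $f$. By Kantorovich duality, $\Lambda(\nu)$ is the Lipschitz constant of $x\mapsto\nu_x$ in the 1-Wasserstein distance.

Group averaging has loss $1$ and size $|G|$. At the other extreme, Dym, Lawrence and Siegel (2024) proved that permutations of planar point clouds have no continuous canonicalization, and that no unweighted frame smaller than the whole group preserves continuity. They introduced weighted frames, and built continuity-preserving ones of polynomial size for point clouds in a fixed dimension. Their guarantees are qualitative, and leave open whether small frames can preserve Lipschitz bounds, and with what loss. Later work has studied network-dependent canonicalization (Lin and Levie, 2025), approximation rates of particular frames (Siegel et al., 2026), and the effect of discontinuity on generalization (Sverdlov et al., 2026).

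### 1.2 Stability of small frames and noisy observations

We determine the worst-case loss of polynomial-size frames as a function of the order of the group: it is $\Theta(\sqrt{\log|G|})$. The upper bound holds for one fixed frame and all pairs of inputs, including inputs that are symmetric or arbitrarily close to symmetric. It therefore applies to adversarial perturbations.

The frame selects a point of the orbit through increasingly accurate noisy observations. Several ingredients come from earlier work. Arroyo et al. (2018) studied the observation of an arbitrary fixed graph through a channel that shuffles and corrupts it, with disjoint transpositions as an obstruction to recovery. Our observation process is based on stochastic localization (Eldan, 2013). Sampling different laws with shared rejection variables goes back to Kleinberg and Tardos (2002). We use the Poisson form of Li and El Gamal (2018), which Li and Anantharam (2019) applied to noisy observations at successive scales. We also use Lipschitz truncation in the manner of Acerbi and Fusco (1984).

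Three further steps are needed. We recenter the observations so that a perturbation is not paid for again at every scale. We replace the random sampler by one with polynomially many outcomes per input. Finally, we combine arbitrarily distant scales without increasing the order of the loss.

Section 2 introduces the channel and treats well-separated orbits. Section 3 states the main theorem and its consequences, and Section 4 discusses what remains open. The proofs are in Appendix A. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

## 2 Frames from noisy observations of an orbit

### 2.1 The recentered Gaussian channel

**Definition 1.** Let $X$ be a finitely supported random vector in $\mathbb R^d$, and let $W$ be an independent standard Brownian motion. Put $Y_t=tX+W_t$ and $m_t=\mathbb E[X\mid Y_t]$. Define $s_t=0$ for $t\le1$, and $t\,s_t'=(m_t-s_t)/4$ for $t>1$. The output of the *recentered channel* is
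$$U_t=Y_t-t\,s_t .$$

Substituting $Y_t=U_t+ts_t$ in the differential equation shows that $s$ is an adapted functional of $U$, determined by the law of $X$. Thus $U$ and $Y$ carry the same information about $X$. The relation between mutual information and mean square error (Guo, Shamai and Verdú, 2005) gives
$$\int_0^\infty\mathbb E|X-m_t|^2\,dt\le2\operatorname{Ent}(X),\tag{1}$$
where $\operatorname{Ent}$ is Shannon entropy. The benefit of recentering is that the law of $U$ is much less sensitive to motion of the atoms of $X$.

**Proposition 2.** *Let $(X,V)$ be finitely supported with $\mathbb E|V|^2\le1$, and use $X+\theta V$ as the channel input. Let $I(t)$ be the Fisher information of $(U_r)_{r\le t}$ at $\theta=0$. Let $c_t$ be the derivative of $s_t$ at $\theta=0$, with the path $U$ held fixed. Then*
$$\sum_{j\ge0}4^{-j}I(4^j)\le9\qquad\text{and}\qquad\sup_t\mathbb E|c_t|^2\le7 .$$

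Without recentering, translating a single atom gives $I(t)=t$, and the series diverges.

### 2.2 Selectors for separated orbits

Let $\operatorname{sep}(x)$ be the smallest distance between distinct points of $Gx$, and put
$$\Omega_B=\{x:\ |Gx|\ge2,\ \operatorname{sep}(x)\ge2^{-B}|x|\}.$$

**Definition 3.** A *selector with $M$ pieces* is a map $b:\Omega_B\times[0,1]\to\mathbb R^d$ such that $b(x,u)\in Gx$, $b(gx,u)=b(x,u)$, and each $b(x,\cdot)$ is a step function with at most $M$ pieces. We write $\|b(x)-b(x')\|_1=\int_0^1|b(x,u)-b(x',u)|\,du$.

When several selectors use the same seed $u$, their numbers of pieces add. This will keep the final frame small.

**Proposition 4.** *Let $d\ge2$, and let $B\ge Cd\log_2|G|$ be an integer. There is a selector with at most $B^C$ pieces that has the following properties.*

*i. If $x\in\Omega_B$ has stabilizer $H$, and $x'\in\Omega_B$ is fixed by $H$ and sufficiently close to $x$, then*
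$$\|b(x)-b(x')\|_1\le C\sqrt{\log[G:H]}\;|x-x'|.$$

*ii. For all $x,x'\in\Omega_B$,*
$$\|b(x)-b(x')\|_1\le C\sqrt{dB}\;|x-x'|+2^{-B}|x|.$$

## 3 The optimal Lipschitz loss

**Theorem 5.** *Let $G\le O(d)$ be finite, with $|G|\ge2$.*

*i. There is a weighted frame $\nu$ on $\mathbb R^d$ of size at most $(2d\log_2|G|)^C$ such that*
$$\Lambda(\nu)\le C\sqrt{\log|G|}.$$

*ii. Suppose that some point has stabilizer $\{\pm1\}^k$. Suppose also that there are orthogonal planes $E_1,\dots,E_k$ such that the $j$-th generator acts as $-I$ on $E_j$ and as the identity on the other planes. Then every weighted frame of size $M$ satisfies*
$$\Lambda(\nu)\ge\frac{k-\log_2M}{\pi\sqrt k}-1 .$$

The lower bound changes only by a constant factor until the size becomes exponential in $k$. For the sign ambiguity of $k$ eigenvectors, the two parts match.

**Corollary 6.** *Let $\{\pm1\}^k$ act on the columns of $\mathbb R^{n\times k}$, with $n\ge2$. For every $M$ with $(2nk)^C\le M\le2^{k/2}$, the smallest loss of a frame of size at most $M$ is $\Theta(\sqrt k)$.*

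For permutations, they match up to a factor $\sqrt{\log n}$.

**Corollary 7.** *Let $S_n$ act on clouds of $n$ points in $\mathbb R^p$ with $p\ge2$, or on weighted graphs with $n$ vertices, using the Frobenius norm. There is a frame of size polynomial in the input dimension with loss $O(\sqrt{n\log n})$. Every frame of size at most $2^{n/4}$ has loss $\Omega(\sqrt n)$.*

**Remark 8.** The frame does not depend on the predictor, and the bound holds for predictors with values in any normed space. If $f$ is within $\epsilon$ of an invariant target on an invariant domain, then so is $\mathcal I_\nu f$.

## 4 Discussion

For every finite group, polynomially many evaluations suffice for exact invariance with Lipschitz loss $O(\sqrt{\log|G|})$. In the worst case, even exponentially many evaluations may fail to improve this order.

The theorem counts evaluations of the predictor and does not give a fast algorithm for finding the evaluation points. The construction uses the probabilistic method, and the exponent in the size bound is large. For graphs, computing the support of any frame would decide isomorphism, so efficient constructions are more plausible for special groups. It also remains open to close the factor $\sqrt{\log n}$ in Corollary 7 and to treat equivariant outputs.

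## Appendix A. Proofs of the main results

### A.1 Proof of Proposition 2

Write $\mathbb E_t,\operatorname{Var}_t,\operatorname{Cov}_t$ for conditioning on $(Y_r)_{r\le t}$. Put $\bar V_t=\mathbb E_tV$, and let $\widehat W_t=Y_t-\int_0^tm_r\,dr$ be the innovation Brownian motion. We use the filtering equation (Fujisaki, Kallianpur and Kunita, 1972): for a square-integrable martingale $\mathcal L_t=\mathcal L_0+\int_0^t\langle h,dW\rangle$,
$$d(\mathbb E_t\mathcal L_t)=\langle\mathbb E_th_t+\operatorname{Cov}_t(X,\mathcal L_t),\,d\widehat W_t\rangle.\tag{2}$$

Relative to $\widehat W$, the drift of $U$ is $m_t$ for $t<1$ and $\frac34(m_t-s_t)$ for $t>1$. On a bounded time interval this functional of $U$ is bounded, and its first two derivatives in $\theta$ grow at most polynomially in $\sup|U|$. Girsanov's theorem therefore gives $I(t)=\int_0^t\mathbb E|D_r|^2dr$, where $D$ is the derivative of the drift.

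The posterior weights are the prior weights times $\exp(\langle Y_t,X\rangle-t|X|^2/2)$, normalized. Differentiating them, with $\partial_\theta Y_t=tc_t$, yields
$$\Delta_t:=\partial_\theta(m_t-s_t)=\bar V_t-c_t+\operatorname{Cov}_t(X,\ell_t),\qquad\ell_t:=\langle W_t,V-c_t\rangle .$$
For $t<1$ we have $c_t=0$ and $D_t=\Delta_t$. For $t>1$ we have $tc_t'=\Delta_t/4$ and $D_t=3\Delta_t/4$.

*An energy identity.* Put $p_t=(tc_t)'$ and $\mathcal L_t=\int_0^t\langle V-p,dW\rangle$. The difference $\mathcal L_t-\ell_t=\langle Y_t,c_t\rangle-\int_0^t\langle p,dY\rangle$ is determined by the observations. Hence (2) gives $d(\mathbb E_t\mathcal L_t)=\langle D_t,d\widehat W_t\rangle$, and
$$\mathbb E\operatorname{Var}_t(\ell_t)=\int_0^t\mathbb E|V-p_r|^2dr-I(t).$$
In particular $I(1)\le1$. Define
$$\rho=\tfrac1t\mathbb E\operatorname{Var}_t(\ell_t),\quad N=\mathbb E|V-c_t|^2,\quad J=\mathbb E\langle V-c_t,\Delta_t\rangle,\quad R=\mathbb E|\Delta_t|^2 .$$
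For $t>1$, using $p=c+\Delta/4$, we obtain $(t\rho)'=N-J/2-R/2$ and $tN'=-J/2$. Therefore
$$t(\rho+N)'=-R/2+(N-\rho-J).\tag{3}$$

To compute the last term, put $k_t=\operatorname{Cov}_t(X,\langle W_t,V\rangle)$ and $\Sigma_t=\operatorname{Cov}_t(X,X)$. Then
$$\operatorname{Var}_t\ell_t=\operatorname{Var}_t\langle W_t,V\rangle+2t\langle c_t,k_t\rangle+t^2\langle c_t,\Sigma_tc_t\rangle,\qquad\Delta_t=\bar V_t-c_t+k_t+t\Sigma_tc_t .$$
The terms of $N-\rho-J$ that are quadratic in $c_t$ cancel. So do the terms without $c_t$. Indeed, $\chi(Y_t)=\mathbb E_t\langle W_t,V\rangle$ has gradient $\bar V_t+k_t$, and Gaussian integration by parts gives
$$\mathbb E|V|^2-\tfrac1t\mathbb E\operatorname{Var}_t\langle W_t,V\rangle=\tfrac1t\mathbb E\chi^2=\mathbb E\langle V,\nabla\chi\rangle.$$
The linear terms leave
$$N-\rho-J=-\mathbb E\langle c_t,\kappa_t\rangle,\qquad\kappa_t:=k_t+t\Sigma_t\bar V_t=\operatorname{Cov}_t(X,\langle W_t,V-\bar V_t\rangle).\tag{4}$$

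*Bounding the linear term.* Let $\Gamma_t=\operatorname{Cov}_t(X,V)$ and $\beta(t)^2=t\,\mathbb E\|\Gamma_t\|_F^2$. Applying (2) to the coordinates of $V$ gives $\int_0^\infty\beta(t)^2\,dt/t\le1$. For a smooth vector field $\phi$, integration by parts in $W_t$ gives
$$\mathbb E\langle\phi(Y_t),\kappa_t\rangle=t\,\mathbb E\operatorname{div}_y\big[\langle\phi,X-m_t\rangle(V-\bar V_t)\big]=t\,\mathbb E\langle\nabla\phi,\Gamma_t\rangle_F .$$
The terms in which the derivative falls on $m_t$ or $\bar V_t$ have conditional mean zero.

Take $r<t$ and $\phi(y)=\mathbb E[\Delta_r\mid Y_t=y]$. Given $Y_t=y$, the earlier path is a Brownian bridge. Thus $\phi(y)=\mathbb E\,\tilde\phi(ry/t+\varsigma Z)$, where $\tilde\phi(z)=\mathbb E[\Delta_r\mid Y_r=z]$, $\varsigma^2=r(t-r)/t$, and $Z$ is standard Gaussian. It follows that $\nabla\phi=\frac r{t\varsigma}\mathbb E[\tilde\phi\,Z^{\mathsf T}]$. Bessel's inequality gives $\mathbb E\|\nabla\phi\|_F^2\le\frac r{t(t-r)}R(r)$, so
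$$|\mathbb E\langle\Delta_r,\kappa_t\rangle|\le(t/r-1)^{-1/2}\sqrt{R(r)}\,\beta(t).$$

Put $S=\int_1^TR(t)\,dt/t$. We have $c_t=\frac14\int_1^t\Delta_r\,dr/r$ and $\int_1^\infty(z-1)^{-1/2}dz/z=\pi$. Young's convolution inequality for the measure $dt/t$ now gives $\int_1^T|\mathbb E\langle c_t,\kappa_t\rangle|\,dt/t\le\frac\pi4\sqrt S$. Integrating (3) and using (4),
$$\rho(T)+N(T)+S/2\le2+\tfrac\pi4\sqrt S .$$
Hence $S\le9$ and $N(T)\le2.4$ for every $T$, which gives $\mathbb E|c_T|^2\le7$. Finally,
$$\sum_j4^{-j}I(4^j)\le\tfrac43\Big(I(1)+\tfrac9{16}\cdot9\Big)\le9.\qquad\blacksquare$$

### A.2 Proof of Proposition 4

Set $K=2B$, $P=K^5$, and $\sigma_j=2^{-j}$ for $0\le j\le K$. Let $\varepsilon=K^{-A}$, where the absolute constant $A$ is fixed in Step 3. The exponents written $K^C$ in Steps 1–3 do not depend on $A$. By the assumption on $B$, we have $d,\log_2|G|\le K$, and we may take $K$ large in terms of $A$.

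**Step 1: finite observations.** For $x\in\mathbb R^d$, send $X=gx$ through the recentered channel, with $g$ uniform in $G$. Let
$$Z_j=4^{-j}Y_{4^j}+\sqrt K\sigma_jN_j,$$
with independent standard Gaussian vectors $N_j$. Let $\hat Z_j$ be the nearest point to $Z_j$ among the points of $\sigma_j\mathbb Z^d$ of norm at most $K$. The symbol $a_j$ consists of $\hat Z_j$ and the cell of $(U_t)_{t\le4^j}$ in a finite partition of path space.

Let $Q_x$ be the law of $(a_0,\dots,a_K)$. For a prefix $a=(a_0,\dots,a_j)$ put $f_a(x)=\sqrt{Q_x(a)}$, and collect these numbers in a vector $f_j(x)$ with Euclidean norm $\|\cdot\|$. The impossible prefixes do not depend on $x$, and we discard them. Each remaining $f_a$ is positive, invariant and continuously differentiable.

Apply Proposition 2 with $V=gv$ and $|v|=1$. Given $U$, the vector $Z_j$ is Gaussian with mean $4^{-j}U_{4^j}+s_{4^j}$, so it adds at most $7/(K\sigma_j^2)$ to the Fisher information. Discretization cannot increase that information. Therefore
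$$\sum_j\sigma_j^2\|\partial_vf_j(x)\|^2\le C\qquad(x\in\mathbb R^d,\ |v|=1).\tag{5}$$

By martingale convergence and Dini's theorem, we can choose the partitions so that the mean square error of $X$ given $a_j$ is at most $\mathbb E|X-m_{4^j}|^2+\sigma_K^2$ for all unit $x$. Since $\mathbb E|X-m_t|^2$ is nonincreasing, (1) gives
$$\sum_j\sigma_j^{-2}e_j\le C(1+\log|Gx|),\qquad e_j:=\mathbb E\big|X-\mathbb E[X\mid a_0,\dots,a_{j-1}]\big|^2.\tag{6}$$
For unit $x$ we also have $|\hat Z_j-X|\le2|Z_j-X|+\sqrt d\,\sigma_j$. Hence
$$\mathbb E|\hat Z_K-X|^2\le CdK\sigma_K^2,\qquad\mathbb P\big(|\hat Z_j-X|\le K^2\sigma_j\text{ for all }j\big)\ge1-e^{-K^2}.\tag{7}$$

**Step 2: Lipschitz log-probabilities.** Inequality (5) controls derivatives only on average over prefixes, so we modify the rare prefixes with large derivatives.

Let $\operatorname{av}_r$ denote averaging over a ball of radius $r$. Fix a level $j$, and put $\tau=\varepsilon\sigma_j$ and $r_0=\varepsilon^2\sigma_K$. Let $\bar f_a=\operatorname{av}_{r_0}f_a$. Let $F_a$ be the convolution of $f_a$ with the density proportional to $e^{-|\xi|/\tau}$. Then $\log F_a$ is $1/\tau$-Lipschitz. By (5), the vectors $\bar f_j$ and $F_j$ are within $Cd\varepsilon$ of $f_j$.

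Let $\mathcal G_a$ be the set of $x$ such that
$$F_a(x)/2\le\bar f_a(x)\le2F_a(x)\quad\text{and}\quad\operatorname{av}_r|\nabla f_a|(x)\le F_a(x)/\tau\ \text{ for all }r\in[r_0,\tau].$$
If the first condition fails, then $F_a\le2|F_a-\bar f_a|$. For the second, $O(K^2)$ radii in geometric progression with ratio $1+1/d$ control all the averages up to a factor $e$. Since $\sum_a|\nabla f_a|^2\le Cd/\sigma_j^2$, we obtain, for every $x$,
$$\sum_{a:\,x\notin\mathcal G_a}F_a(x)^2\le K^C\varepsilon^2.\tag{8}$$

We claim that $\log\bar f_a$ is $Cd/\tau$-Lipschitz on $\mathcal G_a$. Take $x,x'\in\mathcal G_a$ at distance $h$. If $h\ge\tau/(2d)$, the claim follows by comparing $\bar f_a$ with $F_a$. Otherwise put $r=\max(r_0,dh)$, so that $r+h\le\tau$. Differentiating in the radius gives $|\operatorname{av}_rf_a-\bar f_a|\le dhF_a/\tau$ at both points. Moving the center gives
$$|\operatorname{av}_rf_a(x)-\operatorname{av}_rf_a(x')|\le h(1+h/r)^d\operatorname{av}_{r+h}|\nabla f_a|(x)\le ehF_a(x)/\tau .$$
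The values of $F_a$ and $\bar f_a$ at the two points are all comparable, and the claim follows.

Extend $\log(\bar f_a/F_a)$ from $\mathcal G_a$ to $\mathbb R^d$ by McShane's infimum formula, which preserves the Lipschitz constant and invariance. Truncate the extension to $[-\log2,\log2]$, using zero if $\mathcal G_a$ is empty. Add $\log F_a$, multiply by two, and call the result $\lambda_a^0$. It equals $2\log\bar f_a$ on $\mathcal G_a$, so the two gradients agree almost everywhere there.

Set $\lambda_a=\operatorname{av}_{r_0}\lambda_a^0$. Then $|\lambda_a-\lambda_a^0|\le Cd\varepsilon$, and (8) gives
$$|\nabla\lambda_a|\le\frac{Cd}{\varepsilon\sigma_j},\qquad\big\|(e^{\lambda_a/2})_a-f_j\big\|\le K^C\varepsilon.\tag{9}$$

**Step 3: a sampler and its expected cost.** Start from $y_{-1}=0$. At level $j$, extend the prefix with probability proportional to $e^{\lambda_a(x)}$. Then choose $y_j\in\sigma_j\mathbb Z^d$ with $|y_j-y_{j-1}|\le P\sigma_j$, with probability
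$$T(y_j)\propto\exp\big(-\operatorname{dist}(y_j,Gx)/\sigma_j+K^3\mathbf 1\{y_j=\hat Z_j\}\big).$$
Here the distance, as a function of $x$, is smoothed by $\operatorname{av}_{r_0}$. These choices form a finite tree whose nodes have invariant log-weights $\psi=\lambda_a+\log T$. Because of the smoothing, $\nabla\psi$ is $2^{3K}$-Lipschitz.

Let $|x|=1$. There are at most $(2P+1)^d\le e^{K^2}$ choices for $y_j$. Comparing their weights gives two facts.

- **(a)** If $\operatorname{dist}(y_{j-1},Gx)\le P\sigma_j/2$, some choice is within $\sqrt d\,\sigma_j$ of $Gx$. Hence $\operatorname{dist}(y_j,Gx)\le P\sigma_j/4$ except with probability $e^{-K^4}$, whatever the prefix.
- **(b)** On the event in (7), we have $y_j=\hat Z_j$ for all $j$ except with probability $e^{-K^2}$. Along that path, $|\nabla\log T|\le e^{-K^2}/\sigma_j$.

A *$j$-fork* consists of two runs that share the levels before $j$ and then continue independently. Their endpoints $y,y'$ satisfy $|y-y'|\le4P\sigma_j$. We use two costs,
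$$D_0(y,y')=|y-y'|\,\mathbf 1\{|y-y'|>P\sigma_K\},\qquad D_1(y,y')=|y-y'|.$$
For a unit vector $v$ and either cost $D$, put $\Phi_j=\mathbb E[\,|\partial_v\psi(x)|\,D(y,y')\,]$, where $\psi$ belongs to the level-$j$ node of the first run. We claim that
$$\sum_j\Phi_j\le C\sqrt{1+\log|Gx|}\ \text{ for }D_0,\qquad\sum_j\Phi_j\le C\sqrt{dK}\ \text{ for }D_1.\tag{10}$$

By (9), there is a number $\Theta=K^C/\varepsilon$ that bounds $4P\sigma_j|\nabla\psi|$ at every level. If the square roots of two laws are within $\delta$, then the expectation of a $[0,\Theta]$-valued function under one is at most twice that under the other, plus $2\Theta\delta^2$. For $\delta\le K^C\varepsilon$, this last term is at most $K^C\varepsilon$.

For nonzero vectors, $\|p/\|p\|-p'/\|p'\|\|\le2\|p-p'\|/\|p'\|$. Apply this to the children of each prefix. By (9), each sampling step increases by at most $K^C\varepsilon$ the distance between the square roots of the fork law and of the fork law whose symbols follow $Q_x$. We may therefore estimate $\Phi_j$ under the latter law.

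Under that law, the two runs have latent inputs $X,X'$ that are conditionally independent given the shared prefix. Thus $\mathbb E|X-X'|^2=2e_j$. By (7) and (b), the term $\log T$ contributes at most $\varepsilon$, and
$$\mathbb ED_0^2\le8e_j+\varepsilon\sigma_j^2,\qquad\mathbb ED_1^2\le C(e_j+dK\sigma_K^2)+\varepsilon\sigma_j^2.\tag{11}$$

It remains to bound $\sum_af_a(x)^2|\partial_v\lambda_a(x)|\,\bar D_a$, where $\bar D_a=\mathbb E[D\mid a]\le4P\sigma_j$. The derivative $\partial_v\lambda_a(x)$ is the average of $\partial_v\lambda_a^0(x')$ over $|x'-x|\le r_0$. For almost every such $x'$, prefixes with $x'\notin\mathcal G_a$ contribute at most $K^C\varepsilon$ by (8). For the others, $\partial_v\lambda_a^0=2\partial_v\bar f_a/\bar f_a$. Replace $f_a(x)^2$ by $\bar f_a(x')^2$ using the comparison above, and apply Cauchy–Schwarz. This gives
$$\Phi_j\le C\operatorname{av}_{r_0}\|\partial_v\bar f_j\|(x)\,\sqrt{\mathbb ED^2}+K^C\varepsilon .$$
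The radius $r_0$ is the same at all levels, so by convexity (5) also holds for these averaged norms. Fix $A$ large enough that the error terms sum to at most $1$. Cauchy–Schwarz over $j$, with (5), (6) and (11), proves (10).

**Step 4: polynomially many pieces.** At the root, place a Poisson process of triples (child, $\vartheta$, time), with intensity $e^\vartheta d\vartheta\,dt$ on $\mathbb R\times[0,\infty)$ for each child. Give every point of this process its own independent process for the next level, and continue recursively. The *value* of a point at input $x$ is $\psi(x)-\vartheta$, where $\psi$ is the log-weight of its child.

For $u\in[0,1]$, follow at each level the earliest point whose value is at least $u$. Call the endpoint $y(x,u)$. For fixed $x$ and $u$, this is the sampler of Step 3, and each accepted value is $u$ plus an independent standard exponential variable. Hence breakpoints in $u$ caused by level $j$ have intensity one. At such a breakpoint the accepted point is replaced by the next eligible one, so the two adjacent runs form a $j$-fork. Consequently,
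$$\mathbb E\sum_{\text{breakpoints}}|\partial_v\psi(x)|\,D(\text{left endpoint},\text{right endpoint})=\sum_j\Phi_j.\tag{12}$$

We now make this estimate uniform in $x$. Put $\zeta=2^{-5K}$ and $\eta=2^{-K}$. Take a $\zeta/2$-net of the unit sphere in the fixed space of each subgroup, and a $\zeta$-net of unit directions. There are at most $|G|^{\log_2|G|}$ subgroups, so there are at most $e^{CK^2}$ net pairs $(x_0,v_0)$. Within distance $\zeta$ of $x_0$, all values change by at most $\eta$.

Explore the tree at $x_0$, starting with the interval $[0,1]$. At a node with current interval $[l,r]$, take the next point in time whose value $\omega$ is at least $l-\eta$. Pass it the interval $[l,r]\cap(-\infty,\omega+\eta]$. If $\omega>r+\eta$, the node is finished. Otherwise record a *split* and continue with $[l,r]\cap[\omega-\eta,\infty)$. This visits every run used by any $u$ and any $x$ within $\zeta$ of $x_0$.

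Each $\omega-l+\eta$ is a fresh standard exponential variable, and a split occurs when it is at most $r-l+2\eta$. Censor the variable at that threshold and concatenate the censored lengths. The splits are then arrivals of a rate-one Poisson process. Each censored length exceeds the length of the interval passed down by at most $2\eta$. After $S$ splits, each level has at most $S+1$ intervals, of total length at most $1+2\eta S$. Thus the concatenated length is at most $2K+2$ while $S\le K^3$, and
$$\mathbb P(S\ge K^3)\le\mathbb P(\mathrm{Poisson}(2K+2)\ge K^3)\le e^{-K^3}.$$
Each explored child has the conditional law of Step 3. By (a), except with further probability $K^Ce^{-K^4}$, all explored endpoints lie within $P\sigma_K/4$ of $Gx_0$.

Call the exploration *regular* if $S<K^3$ and the split values, together with $0$ and $1$, are more than $4\eta$ apart. Each value has conditional density at most one, so irregularity has probability at most $K^C\eta$. In the regular case, all $x$ within $\zeta$ of $x_0$ have the same sequence of runs, and their breakpoints are the values at $x$ of the split points.

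Let $\Xi$ be the sum in (12) at $(x_0,v_0)$ in the regular case, and let $\Xi=K^3\Theta$ otherwise. Then $0\le\Xi\le K^3\Theta$ and $\mathbb E\,\Xi\le\sum_j\Phi_j+1$. Suppose that $S<K^3$, that $x,x'$ are within $\zeta$ of $x_0$, and that their direction is within $\zeta$ of $v_0$. Then
$$\int_0^1D\big(y(x,u),y(x',u)\big)\,du\le(\Xi+1)|x-x'|.\tag{13}$$
In the regular case, this follows by moving the breakpoints and using the Lipschitz bound on $\nabla\psi$. In the other case, two runs can first differ only at a split point, and each split contributes at most $\Theta|x-x'|$.

Take $\lceil K^{10}\Theta^2\rceil$ independent copies of the construction. By Hoeffding's inequality and a union bound, there is a realization with the following properties at every net pair and for both costs:

- every copy has fewer than $K^3$ splits;
- all explored endpoints are within $P\sigma_K/4$ of $Gx_0$;
- the average of $\Xi$ over the copies is at most $\sum_j\Phi_j+2$.

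Fix this realization and place the copies on equal subintervals of $[0,1]$. The resulting invariant map $y(x,u)$ has at most $B^C$ pieces, and it lies within $P\sigma_K/3$ of $Gx$ for all unit $x$.

For unit $x\in\Omega_B$, let $b(x,u)$ be the point of $Gx$ nearest to $y(x,u)$. It is unique because $2^{-B}\ge4P\sigma_K$. For unit $x,x'$ as in part i,
$$|b(x,u)-b(x',u)|\le|x-x'|+2D_0\big(y(x,u),y(x',u)\big).$$
Part i follows from (10) and (13), with $x_0$ chosen in the fixed space of $H$. For part ii, integrate the bound for $D_1$ along a great circle and add the two rounding errors. Finally, set $b(x,u)=|x|\,b(x/|x|,u)$. Both bounds persist, because $|x|\cdot\big|x/|x|-x'/|x'|\big|\le2|x-x'|$. $\blacksquare$

### A.3 Proof of Theorem 5, part i

If $d=1$, take $\nu_x=\delta_{|x|}$. Otherwise put $q=\lceil\log_2|G|\rceil$, $L=C_0dq^3$ with $C_0$ a large integer, and $B=(2L+2)q+3$. For each nontrivial subgroup $H$, fix a selector $b^H$ from Proposition 4.

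**A reference point in each orbit.** We first need a crude stable choice of a point in an orbit. Let $\delta=c/(\sqrt d\,|G|^2)$. For each $y$, at least half of the unit vectors $\ell$ satisfy
$$|\langle\ell,gy-hy\rangle|\ge\delta|gy-hy|\qquad\text{for all }g,h\in G.$$
These are $|G|^2$ quadratic conditions on $y$. Any $N$ quadratics in $d$ variables have at most $(CN)^d$ sign patterns (Warren, 1968). Hence these sets of vectors $\ell$, indexed by $y$, have VC dimension $O(d(q+\log d))$. A family of sets of measure at least $1/2$ and VC dimension $k$ is hit by $O(k)$ points (Haussler and Welzl, 1987). We obtain unit vectors $\ell_1,\dots,\ell_m$, with $m=O(d(q+\log d))$, such that for each $y$ one of them satisfies the condition.

Let $\mu_i$ be the difference between the two largest values of $\langle\ell_i,\cdot\rangle$ on the points of $Gy$. Divide $[0,1]$ into consecutive intervals with lengths proportional to the $\mu_i$. On the $i$-th interval, let $p(y,u')$ be the maximizer. If $Gy=\{y\}$, put $p(y,u')=y$.

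For nearby $y,y'$ with the same stabilizer, say that $gy$ and $gy'$ *correspond*. The $\mu_i$ change by at most $2|y-y'|$, and their sum is at least $\delta\operatorname{sep}(y)$. Thus $p(y,u')$ and $p(y',u')$ correspond outside a set of $u'$ of measure at most
$$\frac{4m^2|y-y'|}{\delta\operatorname{sep}(y)}.\tag{14}$$

**Separating the scales.** For a subgroup $H$, put $\alpha_H=\max_{h\in H}|hx-x|$. For $H\ne G$, also put $\beta_H=\min_{g\notin H}|gx-x|$, and define its *width* as $\log_2(\beta_H/\alpha_H)$. The width is $-\infty$ if $\beta_H=0$. Subgroups of positive width are sublevel sets of $g\mapsto|gx-x|$. They are therefore nested, and there are at most $q$ of them.

Call a chain $G=H_0\supsetneq\dots\supsetneq H_s=\operatorname{Stab}(x)$ *admissible* if $H_1,\dots,H_s$ have width at least $L$ and include every subgroup of width greater than $2L$. Write $\alpha_r,\beta_r$ for the quantities attached to $H_r$. Let $\Pi_r$ be the average of the matrices in $H_r$, which is the orthogonal projection onto its fixed space. Put $x_r=\Pi_rx$ and $z_r=x_r-x_{r-1}$. Since $|x-x_r|\le\alpha_r$, for $r\ge1$ the point $x_r$ has stabilizer $H_r$ and $\operatorname{sep}(x_r)\ge\beta_r/2$.

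We claim that $z_r\in\Omega_B$ for the group $H_{r-1}$, with strict inequality. Consecutive values of $|gx-x|$ in $[\beta_r,\alpha_{r-1}]$ have ratio at most $2^{2L}$. Otherwise, by the triangle inequality, the elements below the gap would form an omitted subgroup of width greater than $2L$.

Let $\mathcal N(t)=\{g:|gx-x|\le t\}$. If $\beta_r\le t<\alpha_{r-1}/2$, some $g$ has $2t<|gx-x|\le2^{2L+1}t$. Then $\mathcal N(t)$ and $g\mathcal N(t)$ are disjoint subsets of $\mathcal N(2^{2L+2}t)$. The cardinality can double at most $q$ times, so
$$|z_r|\le\alpha_{r-1}\le2^{(2L+2)q+1}\beta_r.$$
The points of $H_{r-1}z_r$ are at least $\beta_r/2$ apart, which proves the claim.

**The frame.** Let $u,u',u''$ be independent and uniform on $[0,1]$. Use the admissible chain consisting of $G$ and all subgroups of width greater than $L(1+u'')$. Start with $y_0=x_0$. Given $y_{r-1}\in Gx_{r-1}$, proceed as follows.

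1. Write $p=p(x_{r-1},u')=gx_{r-1}$.
2. Let $\tilde g$ be the first element, in a fixed ordering of $G$, with $\tilde gp=y_{r-1}$.
3. Set $y_r=y_{r-1}+\tilde g\,b^{\operatorname{Stab}(p)}(gz_r,u)$.

The result does not depend on the choice of $g$, or on the representative $x$ of the orbit. By induction, a single group element maps $x_r$ to $y_r$ for all $r$. Thus $y_s\in Gx$ and $|y_s-y_r|=|x-x_r|\le\alpha_r$. Let $\nu_x$ be the law of $y_s$.

At a given $x$ there are at most $q+1$ chains. Each divides the values of $u'$ into at most $qm$ intervals, and each of those divides the values of $u$ into at most $qB^C$ intervals. This proves the size bound.

**The Lipschitz bound.** Fix $x$. We show that for all $x'$ sufficiently close to $x$, with $h=|x-x'|$, the outputs obtained from the same seeds have expected distance at most $Ch\sqrt{\log|G|}$. Since this holds at every $x$, it gives the global bound along segments, and hence the bound on $\Lambda(\nu)$.

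For $x'$ near $x$, its chain contains $H=\operatorname{Stab}(x)$. By continuity of the widths, the part of that chain ending at $H$ is admissible for $x$. Stopping there changes the output by at most $h$, and amounts to replacing $x'$ by its projection onto the fixed space of $H$. We first change the chain with $x$ fixed, and then change $x$ with the chain fixed.

*Changing the chain.* Let $H'$ be the largest subgroup that belongs to only one of the two chains. The constructions agree until the stage at which $H'$ occurs. At that stage, the same selector is applied to points $z,z'$ with $|z-z'|\le\alpha_{H'}$ and $|z|\le|z'|$, where $z$ has the strictly larger stabilizer. Thus $2^{-B}|z'|\le2|z-z'|$. By Proposition 4(ii), the final outputs have expected distance at most $C\sqrt{dB}\,\alpha_{H'}$.

The functions $\alpha_{H'}$ and $\beta_{H'}$ are $2$-Lipschitz. Hence membership of $H'$ differs for a set of $u''$ of measure at most $Ch/(L\alpha_{H'})$. At most $q$ subgroups can occur as $H'$, so the total contribution is at most $Chq\sqrt{dB}/L\le Ch$.

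*Changing the point.* If the outputs correspond at every stage, their distance is at most $h$. Otherwise, let $r$ be the first stage at which they do not.

Suppose first that the reference points at stage $r$ do not correspond, which requires $r\ge2$. The final outputs are then within $2\alpha_{r-1}+2h$. By (14), the terms $2\alpha_{r-1}$ contribute in total at most $16qm^2\,2^{-L}h/\delta\le h$.

Suppose instead that the reference points correspond. Then $g$, $\tilde g$ and $\operatorname{Stab}(p)$ can be taken equal in the two constructions. The selector values $b,b'$ do not correspond, so $|b-b'|\ge\beta_r/2-h\ge2\alpha_r$. The final outputs are therefore within $2|b-b'|+2h$.

Since $u$ is independent of $u'$, Proposition 4(i) bounds the expected distance by
$$3h+C\sum_r\sqrt{\log[H_{r-1}:H_r]}\;\big|(\Pi_r-\Pi_{r-1})(x-x')\big|.$$
The projections $\Pi_r-\Pi_{r-1}$ are mutually orthogonal, and the logarithms sum to at most $\log|G|$. By Cauchy–Schwarz, this is at most $Ch\sqrt{\log|G|}$. $\blacksquare$

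### A.4 Proof of Theorem 5, part ii

Assume $\Lambda=\Lambda(\nu)<\infty$. Let $x_*$ be the given point, and let $e_j(\cdot)$ parametrize the unit circle of $E_j$ by angle. For small $\delta>0$, put
$$x(\theta)=x_*+\delta\sum_{j=1}^k4^{-j}e_j(\theta_j).$$
Choose coset representatives $g_i$ for the stabilizer of $x_*$. Label the orbit point $g_i\big(x_*+\delta\sum_j\epsilon_j4^{-j}e_j(\theta_j)\big)$ by $(i,\epsilon_1,\dots,\epsilon_k)$. Let $p_\theta^j$ be the law of $(i,\epsilon_1,\dots,\epsilon_j)$ under $\nu_{x(\theta)}$.

For small $\delta$, points with different $i$ are at least $\delta$ apart. Points whose labels first differ at $\epsilon_j$ are at least $2\delta4^{-j}\ge\delta\sum_{l\ge j}4^{-l}$ apart. Moving each point of one orbit to the point with the same label in another costs $|x(\theta)-x(\theta')|$. Hence
$$\delta\sum_j4^{-j}\|p_\theta^j-p_{\theta'}^j\|_{\rm TV}\le(\Lambda+1)|x(\theta)-x(\theta')|.$$

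In particular, each $p_\theta^j$ is Lipschitz in $\theta$. At a point of differentiability, differentiate in the direction $(\pm4,\pm4^2,\dots,\pm4^k)$, along which $x$ has speed $\delta\sqrt k$. Averaging over independent signs and using Jensen's inequality gives
$$\sum_j\|\partial_{\theta_j}p_\theta^j\|_{\rm TV}\le(\Lambda+1)\sqrt k.\tag{15}$$

Adding $\pi$ to $\theta_j$ preserves the orbit and reverses the label $\epsilon_j$. Let $\rho_j$ be the conditional probability of $\epsilon_j=1$ given the earlier entries. This half-turn moves $p_\theta^j$ in total variation by
$$\mathbb E|2\rho_j-1|\ge1-\mathbb E\,h_2(\rho_j),$$
where $h_2$ is binary entropy. By the chain rule, these conditional entropies sum to at most $\log_2M$. Averaging over $\theta$, the left side of (15) is therefore at least $(k-\log_2M)/\pi$. $\blacksquare$

### A.5 Proofs of Corollaries 6 and 7

The upper bounds follow from Theorem 5(i). For the lower bounds we verify the hypothesis of part ii. Small cases are covered by $\Lambda\ge1$, which holds because $x\mapsto|x|$ is invariant.

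For signs, take $x_*=0$ and one plane in each column.

For clouds, let $k=\lfloor n/2\rfloor$. Take $k$ pairs of coincident points at distinct locations, with any remaining point elsewhere. The plane $E_j$ moves the two points of pair $j$ in opposite directions within a fixed plane of $\mathbb R^p$.

For graphs, let $k=\lfloor(n-2)/2\rfloor$ and choose $k$ disjoint transpositions $(a_j\,b_j)$ that fix two vertices $v_1,v_2$. Give distinct weights to the edge orbits of the group they generate. The stabilizer of this graph is exactly that group. Let $E_j$ be spanned, for $i=1,2$, by the difference of the indicators of the edges $v_ia_j$ and $v_ib_j$. $\blacksquare$

## References

Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* 86.

Arroyo, J., Sussman, D. L., Priebe, C. E. and Lyzinski, V. (2018). Maximum likelihood estimation and graph matching in errorfully observed networks. arXiv:1812.10519.

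Dym, N., Lawrence, H. and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Fujisaki, M., Kallianpur, G. and Kunita, H. (1972). Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* 9.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Kaba, S.-O. et al. (2023). Equivariance with learned canonicalization functions. *ICML*.

Kim, J. et al. (2023). Learning probabilistic symmetrization for architecture agnostic equivariance. *NeurIPS*.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49.

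Li, C. T. and Anantharam, V. (2019). Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64.

Lin, Y.-W. E. and Levie, R. (2025). Adaptive canonicalization with application to invariant anisotropic geometric networks. arXiv:2509.24886.

Pozdnyakov, S. and Ceriotti, M. (2023). Smooth, exact rotational symmetrization for deep learning on point clouds. *NeurIPS*.

Puny, O. et al. (2022). Frame averaging for invariant and equivariant network design. *ICLR*.

Siegel, J. W., Hordan, S., Lawrence, H., Syed, A. and Dym, N. (2026). Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

Sverdlov, Y., Friedman, B., Hordan, S. and Dym, N. (2026). When and how to canonize: a generalization perspective. arXiv:2605.11008.

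Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
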